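# The Computational Complexity of Learning a Selective Gate: Matching Quasi-Polynomial Bounds for State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention and time-invariant linear recurrences can be learned in polynomial time under any input distribution. Selective state space models (SSMs) such as Mamba add an input-dependent forget gate, and we determine what this gate costs. Suppose that tokens have dimension $d$ and move the gate's logit by at most $B\le1$, and let $\kappa=\log(1/\varepsilon)/\log(2/B)$. We show that a selective layer of any width can be learned to accuracy $\varepsilon$, from length-$L$ sequences with arbitrary labels, in time $d^{O(1+\kappa)}\mathrm{poly}(L,1/\varepsilon)$. Conversely, $d^{\Omega(\kappa)}$ is necessary for a single scalar unit with noiseless labels in which only the gating vector is unknown. This lower bound is unconditional for statistical query learners, and it holds for all learners under the conjectured security of the XOR-MAJ local pseudorandom generator. For every fixed $B>0$, the complexity is therefore $d^{\Theta(\log(1/\varepsilon))}$. We also show that monotone two-state probabilistic automata are cryptographically hard to learn, even from exact acceptance probabilities.

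## 1 Introduction

Linear recurrent layers are a widely used alternative to softmax attention because they process a sequence with a state of fixed size. Their recent success rests on selection: each token decides how much of the state to overwrite. This mechanism is central to Mamba (Gu & Dao, 2023) and to minimal gated networks (Feng et al., 2024).

Without selection, learning is tractable under every input distribution. One layer of linear attention is agnostically learnable in polynomial time (Yau et al., 2024), and so are symmetric linear dynamical systems (Hazan et al., 2017). A single sigmoid neuron is also efficiently learnable (Kakade et al., 2011). A selective recurrence only multiplies a linear state by such a neuron, which leads to two questions:

- *Can even one selective gate be learned in polynomial time under every input distribution?*
- *If not, how does the cost grow with the accuracy and with the strength of selection?*

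Existing theory of selective SSMs mostly concerns expressivity, sample size, or training on particular distributions. Hardness is expected when gates saturate, since a product of saturated gates expresses an intersection of halfspaces (Klivans & Sherstov, 2009). That argument says nothing about gates with bounded logits, which are smooth and may be almost constant.

**Contributions of this paper.** We answer both questions for gates with bounded logits. To our knowledge, these are the first matching computational bounds for learning a selective SSM.

**First,** we give an agnostic learner for a selective layer. The exponent of $d$ in its running time is $O(1+\kappa)$, whatever the width, the timescales and the sequence length.

**Second,** we prove that the exponent $\Omega(\kappa)$ is necessary for one scalar unit with noiseless labels, whatever hypotheses the learner uses. In particular, no fixed $B>0$ admits a $\mathrm{poly}(d,L,1/\varepsilon)$-time learner if local pseudorandom generators with arbitrary polynomial stretch exist.

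**Third,** we obtain representation-independent hardness for monotone two-state probabilistic automata, from local generators or from lattice assumptions.

### 1.1 Related Work

**Learning sequence models.** The closest positive result is that of Yau et al. (2024), who reduce ungated linear attention to regression over polynomial features. Chen & Li (2024) give an algorithm for softmax attention, together with lower bounds that grow with the number of heads. Our lower bounds need only one state variable. Our algorithm follows the polynomial approximation method of Shalev-Shwartz et al. (2011).

**Theory of selective SSMs.** Expressivity has been studied through circuits and automata (Merrill et al., 2024; Sarrof et al., 2024) and through path signatures (Muca Cirone et al., 2024). Our features are series coefficients of a similar kind to signatures. Honarpisheh et al. (2025) prove generalization bounds, and Humphries & Midgley (2026) give a log-timescale perturbation bound valid at every length. Lemma B.1 below includes a bound of that type. These works do not determine the running time needed for learning.

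**Hardness of improper learning.** We use the reduction template of Daniely & Vardi (2021), which is based on the generator of Goldreich (2000). For probabilistic automata, Abe & Warmuth (1992) showed that fitting a two-state generative model over a large alphabet is NP-hard. Their result restricts the hypothesis and allows data from outside the class. Kearns et al. (1994) obtained representation-independent hardness by encoding noisy parities, which uses random outputs and transitions that swap states. Our automata need neither label noise nor swaps.

## 2 Preliminaries

**Selective channel.** Let $X=(x_1,\dots,x_L)$ with $x_t\in\mathbb R^d$ and $d\ge2$. Write $\Delta(u)=\log(1+e^u)$ and $\sigma=\Delta'$. A channel has parameters $A>0$, $b\in\mathbb R$, $w\in\mathbb R^d$ and a polynomial $V$ of degree at most three. Starting from $h_0=0$, it computes

$$g_t=1-e^{-A\Delta(b+\langle w,x_t\rangle)},\qquad h_t=(1-g_t)h_{t-1}+g_tV(x_t,x_L).$$

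Its output is

$$h_L=\sum_{s=1}^L\Big(g_s\prod_{t>s}(1-g_t)\Big)V(x_s,x_L).\tag{1}$$

**Selective layer.** A layer is a finite combination $F=\sum_ic_ih_L^{(i)}$ of channels with $\sum_i|c_i|\le1$. Up to scale, this includes any linear readout at position $L$ of Mamba's real diagonal selective SSM with zero-order-hold discretization. There, $V$ is a product of a key, a value and a query.

**Gated unit.** The special case $A=1$, $V=\langle v,x_t\rangle$ is

$$g_t=\sigma(b+\langle w,x_t\rangle),\qquad h_t=(1-g_t)h_{t-1}+g_t\langle v,x_t\rangle.\tag{2}$$

This is the one-dimensional selective SSM of Gu & Dao (2023, Theorem 1).

**Connection with probabilistic automata.** Call a two-state probabilistic automaton *monotone* if each letter keeps the state with some probability and otherwise redraws it from a distribution that depends on the letter. Over a finite set of tokens with $|\langle v,x\rangle|\le1$, the unit (2) is such an automaton. It starts in a uniform state, and token $x_t$ redraws the state with probability $g_t$. The redrawn state is accepting with probability $(1+\langle v,x_t\rangle)/2$. The acceptance probability of $X$ is then $(1+h_L)/2$.

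## 3 Problem Formulation

A layer is *$B$-bounded* on $X$ if every channel satisfies $|\langle w,x_t\rangle|\le B$ and $|V(x_t,x_L)|\le1$ for all $t$. This implies $|F(X)|\le1$. The timescale parameters $A$ and $b$ are unrestricted. We take $B>0$ and $\varepsilon\in(0,1/2)$ to be rational.

**Learning tasks.** The learner knows $d,L,B,\varepsilon$ and receives independent examples $(X,y)$, with $|y|\le1$, from an arbitrary distribution. It must succeed with probability $2/3$. It may output any hypothesis $\hat F$ that can be evaluated within its time bound. Let $R(F)=\mathbb E(F(X)-y)^2$.

- *Agnostic learning of layers* requires $R(\hat F)\le\inf_FR(F)+\varepsilon^2$, where $F$ ranges over the layers that are almost surely $B$-bounded.
- *Noiseless learning of a unit* is the special case where $y$ is exactly the output of an almost surely $B$-bounded unit (2). It requires $R(\hat F)\le\varepsilon^2$.

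A *statistical query* (SQ) learner (Kearns, 1998) sees no examples. It submits functions $\psi(X,y)\in[-1,1]$ and receives their expectations up to an adversarial error, bounded by the tolerance.

**Hardness assumptions.** Let $\mathcal P$ be a predicate on $r$ bits. Draw a uniform secret $z$ of $n$ bits and $\lfloor n^s\rfloor$ independent uniform $r$-tuples of distinct indices in $[n]$. Label each tuple by applying $\mathcal P$ to the bits it indexes. We call $\mathcal P$ *$s$-secure* if every randomized polynomial-time algorithm, for all large $n$, has advantage at most $1/3$ in distinguishing these labelled tuples from tuples with uniform labels.

**Assumption 1** (Daniely & Vardi, 2021). For every $s>1$, some predicate is $s$-secure.

**Assumption 2.** There is $c>0$ such that, for all large $k$, the parity of $k$ bits XORed with the majority of $k$ further bits is $ck$-secure.

Applebaum & Lovett (2016) proposed this XOR-MAJ predicate and proved that it resists linear and algebraic attacks at stretch $n^{\Omega(k)}$.

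## 4 Theoretical Results

**Table 1: Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $d$ | Token dimension | $L$ | Sequence length |
| $B$ | Bound on the input-dependent logit | $\varepsilon$ | Target accuracy |
| $\kappa$ | $\log(1/\varepsilon)/\log(2/B)$, for $B\le1$ | $J$ | Degree of the features |
| $z$ | Secret in $\{\pm1\}^n$, with $n=d-1$ | $\mu$ | Amplitude of the hard labels |

### 4.1 Key Takeaways

**(T1). One gate is as costly as a whole layer.** Width and adversarial labels change the exponent of $d$ by at most a constant factor.

**(T2). Weak selection is already hard.** For $B\le1$, the exponent stays bounded exactly when $\varepsilon\ge(B/2)^{O(1)}$. Any fixed amount of selection makes the exponent grow without bound as $\varepsilon\to0$.

**(T3). The obstacle is computational.** Our hard family has $2^{d-1}$ members, so exhaustive search learns it from $O(d)$ examples. Under Assumption 2, every polynomial-time learner needs $d^{\Omega(\kappa)}$ examples.

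### 4.2 Data Model for the Lower Bounds

Fix an integer $k\ge1$ and $B\le1$. Let $K=2^\ell$ be the least power of two exceeding $k$, so that $2\le K\le2k$. Put $\gamma=K^{-3}$ and $\lambda=1+B$.

**Target units.** For $z\in\{\pm1\}^n$, let $f_z$ be the unit (2) with

$$b=\log\gamma,\qquad w=(\log\lambda)\,(z,0),\qquad v=e_d.$$

**A walk through a Cantor set.** Let $\mathcal C=\{\sum_{i=0}^{\ell-1}a_i8^i:a_i\in\{0,1\}\}$, which has $K$ elements. We define closed walks in $\mathbb Z^2$ that start at the origin and take unit steps. The walk $W_0$ is empty. The walk $W_i$ goes around the square $[0,8^{i-1}]^2$ and runs a translate of $W_{i-1}$ at each of its four corners. By induction, $W_i$ has at most $4\cdot8^{i-1}+4\cdot8^{i-1}=8^i$ steps. Thus $W_\ell$ visits all of $\mathcal C^2$ in at most $K^3$ steps.

**Sequences.** Given tuples $I,I'\in[n]^k$, with repetitions allowed, follow $W_\ell$ and list tokens as follows.

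- A step $\pm1$ in the first coordinate lists $\pm e_{I_1},\dots,\pm e_{I_k}$.
- A step $\pm1$ in the second coordinate lists $\pm e_{I'_1},\dots,\pm e_{I'_k}$.
- The first visit to $(m,m')\in\mathcal C^2$ lists a *value token* $v_{m,m'}e_d$.

The list has at most $kK^3+K^2\le K^4\le16k^4$ tokens. For $L\ge16k^4$, let $X(I,I')$ be this list in reverse order, preceded by enough zero tokens to reach length $L$. The sequence does not depend on $z$.

### 4.3 Formal Theoretical Results

#### 4.3.1 Theoretical Results for Selective Layers

We begin with a feature map that linearizes all layers at once.

**Lemma 4.1** (Feature Expansion). *There is a map $\Phi$ from sequences to $\mathbb R^N$, depending only on $d,L,B,\varepsilon$, with the following property. For every layer $F$, some linear function $G$ of $\Phi$ satisfies $|F(X)-G(X)|\le\varepsilon^2/10$ whenever $F$ is $B$-bounded on $X$. Here*

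$$N\le(2d+1)^{J+3}\,\mathrm{poly}\big((1+B)/\varepsilon\big)\log(2L),\qquad J=\begin{cases}O(1+\kappa),&B\le1,\\ O(e^{2B}\log(1/\varepsilon)),&B>1.\end{cases}$$

*On rational inputs, $\Phi$ is exactly computable in time polynomial in $N$ and the input size.*

**Theorem 1** (Agnostic Learning of Layers). *Layers can be agnostically learned from $d^{O(1+J)}\,\mathrm{poly}((1+B)/\varepsilon)\log(2L)$ examples. The running time is polynomial in this number, in $L$, and in the bit length of the examples.*

**Remark 1:** The algorithm is least squares on $\Phi$, followed by clipping. Long memory costs only a factor $\log(2L)$ in the sample size, and no stability margin is assumed.

#### 4.3.2 Theoretical Results for a Single Unit

All of our lower bounds come from the following exact identity.

**Lemma 4.2** (One Gate Computes Any Function of Two Counts). *Let $P:\{0,\dots,k\}^2\to\{\pm1\}$ and $\mu=(B/2000)^{4k}$. There are rationals $v_{m,m'}\in[-1,1]$, depending only on $P,k,B$, such that for all $z,I,I'$,*

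$$f_z(X(I,I'))=\mu\,P(p,p'),\qquad p=\#\{j:z_{I_j}=1\},\quad p'=\#\{j:z_{I'_j}=1\}.$$

*They are computable in time polynomial in $k$ and the bit length of $B$. Moreover, $f_z$ is $B$-bounded on $X(I,I')$.*

The output takes only the two values $\pm\mu$. An exact real label therefore reveals nothing beyond $P(p,p')$.

**Theorem 2** (Statistical Query Lower Bound). *Let $B\le1$, $50\le\kappa\le\sqrt d$, $L\ge\kappa^4$ and $M=d^{\kappa/600}$. Noiseless learning of a unit with statistical queries of tolerance at least $1/M$ requires more than $M/4$ queries.*

**Theorem 3** (Lower Bounds for All Algorithms). *Consider noiseless learning of a unit.*

*(a) Under Assumption 1, for every $B\le1$ and $C>0$ there are constants $\varepsilon$ and $L$ for which no learner runs in time $O(d^C)$.*

*(b) Under Assumption 2, there are constants $c',\kappa_0>0$ such that the following holds. Fix $B\le1$, $\varepsilon$ and $L$ with $\kappa\ge\kappa_0$ and $L\ge\kappa^4$. Every learner running in time polynomial in $d$ uses at least $d^{c'\kappa}$ examples, for all large $d$.*

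**Remark 2:** Theorems 2 and 3(b) match the exponent in Theorem 1, uniformly over $B\le1$. For fixed $B>1$, the lower bounds for $B=1$ still apply, and $J=O(\log(1/\varepsilon))$. The optimal exponent is thus $\Theta(\log(1/\varepsilon))$ for every fixed $B>0$.

**Corollary 1** (Two-State Automata). *Suppose that Assumption 1 holds, or that the cryptosystem of Regev (2009) is secure. A learner receives strings from an arbitrary distribution, labelled by their exact acceptance probabilities under an unknown monotone two-state automaton. It must predict, with error at most $1/4$, whether the acceptance probability exceeds $1/2$. No learner does so in time polynomial in the alphabet size, the string length and the bit size of the automaton.*

**Remark 3:** The security of Regev's system follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors.

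### 4.4 Technical Novelty and Challenges

**Differences with Existing Works.** Reductions for feedforward networks spread a hard predicate over many hidden units. We have one state variable, whose gate is almost constant. Lemma 4.2 uses time in place of width. Once it is available, the reductions follow known patterns (Kearns & Valiant, 1994; Blum et al., 1994; Daniely & Vardi, 2021).

**Technical Challenges.** Forgetting is irreversible. Every interpolation node must be reached along a single walk, and each step shrinks the contribution of all nodes that follow it. Nodes far apart lose the signal, while nodes close together need large coefficients. On an equally spaced grid, our calculation gives only amplitude $(B/k)^{O(k)}$, which loses a factor $\log\log(1/\varepsilon)$ in the exponent. A product of thin Cantor sets removes this loss. It has a short tour, and it still interpolates well because Cantor sets of this kind have positive logarithmic capacity (see Ransford, 1995). We prove the finite version that we need.

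## 5 Conclusion

With bounded logits, the cost of distribution-free learning is $d^{\Theta(\log(1/\varepsilon))}$, both for one noiseless unit and for a layer of any width. The lower bound is unconditional for statistical queries and rests on Assumption 2 for general algorithms.

Our results have some limitations. We do not determine the constant in the exponent, or its growth as $B\to\infty$. The upper bound concerns one layer. The hard distribution repeats tokens in a designed pattern, and its gating vector has Euclidean norm of order $B\sqrt d$. Faster algorithms under distributional or Euclidean norm assumptions are therefore not excluded.

## A Proof Sketch

For the upper bound, the weights in (1) remain summable when the logits move into a complex strip, uniformly in $L$. A series in $w$ therefore converges at rate $O(B)$ per degree, and its coefficients serve as features.

For the lower bound, a step of the walk multiplies the retained state by a known constant times $\theta^{\pm p}$ or $\theta^{\pm p'}$, for a fixed $\theta<1$. The value token at $(m,m')$ thus contributes a multiple of $\theta^{mp+m'p'}$. Interpolation combines these terms into $P(p,p')$.

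## B Selective Layers

### B.1 Useful Lemmas

Let $\mathcal S=\{\zeta\in\mathbb C\setminus\{0\}:|\arg\zeta|\le\pi/3\}$. For fixed values $V_s\in[-1,1]$, write (1) as a function of the *rates* $\Lambda_t=-\log(1-g_t)$:

$$H(\Lambda_1,\dots,\Lambda_L)=\sum_sV_s\,(1-e^{-\Lambda_s})\prod_{t>s}e^{-\Lambda_t}.$$

A *profile* is a function $\Lambda(u)=\eta+A\Delta(b+u)$ with $\eta\ge0$ and $A>0$. A channel has rates $\Lambda_t=\Lambda(\langle w,x_t\rangle)$ for a profile with $\eta=0$.

**Lemma B.1.**

*(i) If every $\Lambda_t\in\mathcal S$, then $|H|\le2$.*

*(ii) For positive rates, changing each $\log\Lambda_t$ by at most $\delta$ changes $H$ by at most $2\delta$.*

*(iii) Every profile is holomorphic on $|\mathrm{Im}\,u|<\pi/3$ and maps this strip into $\mathcal S$.*

**Lemma B.2.** *For $0<\delta\le1/10$, one can construct a set $\mathcal G$ of $\mathrm{poly}((1+B)/\delta)\log(2L)$ profiles with two properties. Every profile with $\eta=0$ has a replacement in $\mathcal G$ that changes the channel's output by at most $(10+2B)\delta$ wherever the channel is $B$-bounded. For $\Lambda\in\mathcal G$, the Taylor coefficients of $e^{-\Lambda(u)}$ at zero are rational.*

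### B.2 Proof of Lemma 4.1

Take a rational $\delta$ with $\varepsilon^2/20\le(11+2B)\delta\le\varepsilon^2/10$. Put $\rho=\tanh(3B/4)$, and let $J\ge0$ be least with $2\rho^{J+1}/(1-\rho)\le\delta$.

If $B\le1$, then $\rho\le3B/4$. Hence $\log(1/\rho)\ge0.4\log(2/B)$, and $J=O(1+\kappa)$. If $B>1$, then $1-\rho\ge e^{-3B/2}$, which gives $J=O(e^{2B}\log(1/\varepsilon))$.

**(S1) The features.** Take $\Lambda\in\mathcal G$ and a monomial $U$ of degree at most three in $(x_s,x_L)$. Expand the output of the channel with profile $\Lambda$ and value $U$ as a power series in $w$ at $w=0$. The features are its coefficients of total degree at most $J$, for all $\Lambda$ and $U$.

There are at most $|\mathcal G|(2d+1)^{J+3}$ features. They are computed by running the recurrence on polynomials in $w$ truncated at degree $J$. By Lemma B.2, this uses only rational arithmetic.

**(S2) One channel.** Replace the channel's profile as in Lemma B.2, and fix $X$ on which the channel is $B$-bounded. Let $\varphi(\zeta)$ be its output when $w$ is replaced by $\zeta w$. By Lemma B.1, $\varphi$ is holomorphic and bounded by $2$ on $|\mathrm{Im}\,\zeta|<\pi/(3B)$. Its Taylor coefficients $\varphi_0,\dots,\varphi_J$ are linear functions of $\Phi(X)$, with weights independent of $X$.

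We now use a classical conformal change of variable. The map $\zeta(\xi)=\frac4{3B}\operatorname{artanh}\xi$ sends the unit disc onto this strip, with $\zeta(0)=0$ and $\zeta(\rho)=1$. Write $\varphi(\zeta(\xi))=\sum_ja_j\xi^j$. Cauchy's estimate gives $|a_j|\le2$, so

$$\Big|\varphi(1)-\sum_{j\le J}a_j\rho^j\Big|\le\frac{2\rho^{J+1}}{1-\rho}\le\delta.$$

Since $\zeta(0)=0$, each $a_j$ is a linear combination of $\varphi_0,\dots,\varphi_j$ with weights depending only on $B$. The truncated sum is therefore a linear function of $\Phi(X)$.

**(S3) The layer.** Each channel is approximated within $(11+2B)\delta\le\varepsilon^2/10$. The same bound holds for $F$ because $\sum_i|c_i|\le1$. ∎

### B.3 Proof of Theorem 1

Fit a linear function of $\Phi$ by least squares, and clip it to $[-1,1]$ to obtain $\hat F$. Clipped linear functions have pseudo-dimension at most $N$. For such a class, $O(N\log(1/t)/t^2)$ examples make all empirical risks $\hat R$ accurate within $t$ with probability $0.9$ (Anthony & Bartlett, 1999). Set $t=\varepsilon^2/5$.

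Choose a layer $F$ whose risk is within $\varepsilon^2/10$ of the infimum, and take $G$ from Lemma 4.1. Then $|G|\le2$ almost surely, and $R(G)\le R(F)+\varepsilon^2/2$. By Hoeffding's inequality, $\hat R(G)\le R(G)+t$ with probability $0.9$. Clipping cannot increase the loss, so with probability at least $0.8$,

$$R(\hat F)\le\hat R(\hat F)+t\le\hat R(G)+t\le R(F)+\tfrac{9}{10}\varepsilon^2\le\inf_{F'}R(F')+\varepsilon^2.\qquad∎$$

## C A Single Unit

### C.1 A Useful Lemma

For the unit $f_z$, a token with $\langle w,x\rangle=\pm\log\lambda$ has *retention* $1-g$ equal to $\alpha_\pm=1/(1+\gamma\lambda^{\pm1})$. A value token has retention $\alpha_0=1/(1+\gamma)$. Put $\theta=\alpha_+/\alpha_-\in(0,1)$. For $m\in\mathcal C$, define the Lagrange polynomial

$$Q_m(T)=\prod_{j\in\mathcal C\setminus\{m\}}\frac{T-\theta^j}{\theta^m-\theta^j}=\sum_{i=0}^{K-1}Q_{m,i}T^i.$$

**Lemma C.1.** *For every $m\in\mathcal C$, we have $\sum_i|Q_{m,i}|\le(300/B)^K$.*

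### C.2 Proof of Lemma 4.2

**(S1) The weight of a value token.** The block $e_{I_1},\dots,e_{I_k}$ has total retention $\alpha_+^p\alpha_-^{k-p}=\alpha_-^k\theta^p$. Its negation has total retention $\alpha_+^{k-p}\alpha_-^p=\alpha_+^k\theta^{-p}$. The same identities hold for $I'$ and $p'$.

Only value tokens contribute to (1). The tokens that follow a value token in $X(I,I')$ are those listed before it. When the walk reaches $(m,m')$, its net displacement is $(m,m')$. Therefore

$$f_z(X(I,I'))=\sum_{(m,m')\in\mathcal C^2}v_{m,m'}\,\omega_{m,m'}\,\theta^{mp+m'p'}.\tag{3}$$

Here $\omega_{m,m'}$ is $1-\alpha_0$ times at most $K^4$ factors from $\{\alpha_+,\alpha_-,\alpha_0\}$, and it does not depend on $z,I,I'$.

Each factor is at least $1/(1+2\gamma)\ge e^{-2\gamma}$. Also $1-\alpha_0=1/(K^3+1)\ge4^{-K}$. Hence

$$\omega_{m,m'}\ge4^{-K}e^{-2K}=(2e)^{-2K}.$$

**(S2) Interpolation.** For $p<K$, Lagrange interpolation gives $T^p=\sum_m\theta^{mp}Q_m(T)$. Comparing coefficients gives $\sum_m\theta^{mp}Q_{m,i}=\mathbf 1[i=p]$. Define

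$$v_{m,m'}=\frac{\mu}{\omega_{m,m'}}\sum_{i,i'=0}^kQ_{m,i}\,Q_{m',i'}\,P(i,i').$$

Substituting into (3) gives exactly $\mu P(p,p')$.

**(S3) Bounds.** By Lemma C.1 and $K\le2k$,

$$|v_{m,m'}|\le\mu\,(600e/B)^{2K}\le\mu\,(2000/B)^{4k}=1.$$

Every token has $|\langle w,x\rangle|\le\log(1+B)\le B$, so $f_z$ is $B$-bounded. The numbers $\theta^m$, $Q_{m,i}$, $\omega_{m,m'}$ and $\mu$ are rationals of polynomial bit length. The formula for $v_{m,m'}$ can therefore be evaluated in polynomial time. ∎

### C.3 Proof of Theorem 2

**(S1) Parameters.** Take $k=\lfloor\kappa/50\rfloor\ge\kappa/100$, so that $16k^4\le\kappa^4\le L$. Since $\log(2000/B)\le11\log(2/B)$,

$$\log(1/\mu)\le44k\log(2/B)\le(\kappa-1)\log(2/B)\le\log\frac1{2\varepsilon}.\tag{4}$$

Thus $\varepsilon\le\mu/2$.

Choose $k$ disjoint subsets of $[n]$, each of size $n'=\lfloor n/k\rfloor$. The hypotheses give $d\ge2500$ and $k\le\sqrt d/50$. Hence $n'\ge\max(\sqrt d,64)$, and $n'^k\ge M^3$.

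Draw each $I_j$ uniformly from the $j$-th subset, set $I'=I$, and use $P(p,p')=(-1)^p$. The label is $\mu\chi_z(I)$, where $\chi_z(I)=\prod_j(-z_{I_j})$. For uniform $z$, the variables $\chi_z(I)$ indexed by distinct $I$ are orthonormal. Every function $\psi_1$ with $|\psi_1|\le1$ therefore satisfies

$$\mathbb E_z\big(\mathbb E_I[\psi_1(I)\chi_z(I)]\big)^2\le n'^{-k}.\tag{5}$$

**(S2) The queries.** Fix the learner's randomness. For $s=\pm1$, write a query as $\psi(X(I,I),\mu s)=\psi_0(I)+s\psi_1(I)$, where $|\psi_1|\le1$. Answer it by $\mathbb E_I\psi_0(I)$. This determines all the queries and the final hypothesis independently of $z$.

By (5), a given answer is off by more than $1/M$ for at most a fraction $M^2/n'^k\le1/M$ of the secrets. With at most $M/4$ queries, all answers are valid for at least $3/4$ of the secrets.

**(S3) The hypothesis.** Clip $\hat F$ to $[-\mu,\mu]$, which cannot increase its risk. Then

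$$R(\hat F)\ge\mu^2\big(1-2\,\mathbb E_I[\chi_z\hat F/\mu]\big).$$

Success requires $R(\hat F)\le\mu^2/4$, and hence $\mathbb E_I[\chi_z\hat F/\mu]\ge3/8$. By (5), this holds for at most a fraction $(8/3)^2/64=1/9$ of the secrets. The success probability averaged over $z$ is at most $1/4+1/9<2/3$, so the learner fails on some $f_z$. ∎

### C.4 Proof of Theorem 3

We identify the bit $1$ with $+1$ and the bit $0$ with $-1$.

**(S1) Encoding the predicate.** For (a), take an $s$-secure predicate on $r$ bits with $s=C+1$, and put $k=2^r-1$. Given a tuple $(i_1,\dots,i_r)$, let $I=I'$ contain $2^{j-1}$ copies of $i_j$ for each $j$. The binary digits of $p$ are then the $r$ indexed bits, so the predicate is a function $P$ of $p$. Set $\varepsilon=\mu/2$ and $L=16k^4$.

For (b), take $k=\lfloor\kappa/50\rfloor$ and $s=ck$, with $\kappa_0$ large enough for Assumption 2 to apply. By (4), $\varepsilon\le\mu/2$. Split each $2k$-tuple into halves $I$ and $I'$. XOR-MAJ is a function $P$ of the two counts $(p,p')$.

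**(S2) The distinguisher.** Suppose that a polynomial-time learner uses at most $\lfloor n^s\rfloor-200$ examples. Convert each challenge tuple with label $\pm1$ into the example $(X(I,I'),\pm\mu)$. Hold out $200$ examples and run the learner on the others, rejecting if it exceeds its time or sample bound. Accept if the sign of $\hat F$ is correct on at least $5/8$ of the held-out examples.

If the labels come from a secret $z$, Lemma 4.2 shows that the examples are independent, noiseless examples of $f_z$. With probability at least $2/3$, the learner achieves $R(\hat F)\le\mu^2/4$. Each sign error incurs loss at least $\mu^2$, so the sign of $\hat F$ then has error at most $1/4$. By Hoeffding's inequality, the test fails with probability at most $e^{-400/64}<0.01$. The distinguisher accepts with probability at least $0.66$.

If the labels are uniform, the held-out labels are independent of the predictions. The distinguisher then accepts with probability below $0.01$.

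**(S3) Conclusion.** The advantage exceeds $1/3$. By $s$-security, the learner must use more than $\lfloor n^s\rfloor-200$ examples for all large $n$. For (a), this excludes time $O(d^C)$. For (b), $s\ge c\kappa/100$, which gives the claim with $c'=c/200$. ∎

### C.5 Proof of Corollary 1

Take $B=1$. The sequences of Section 4.2 use at most $2n+K^2+1$ distinct tokens. On this alphabet, $f_z$ defines a monotone two-state automaton with rational transitions. Its acceptance probability on $X(I,I')$ is $(1+\mu P(p,p'))/2$.

Under Assumption 1, a polynomial-time learner runs in time $O(n^C)$ for every constant $k$, with $C$ independent of $k$. The distinguisher in Appendix C.4 needs only a sign predictor with error at most $1/4$, so the proof of Theorem 3(a) applies.

For the second hypothesis, we use the following properties of Regev's public-key system. The secret is $s\in\mathbb Z_q^\nu$ with $q=\mathrm{poly}(\nu)$. A bit is encrypted as a pair $(a,\beta)\in\mathbb Z_q^\nu\times\mathbb Z_q$. Decryption is a fixed function of $\beta-\langle a,s\rangle\bmod q$, and it errs with negligible probability.

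Let $z$ encode the binary digits $s_{ij}$ of the $s_i$, one extra bit equal to $1$, and one extra bit equal to $0$. Given a ciphertext, form $I=I'$ from:

- $(-2^ja_i\bmod q)$ copies of the index of $s_{ij}$, for all $i,j$;
- $\beta$ copies of the index of the extra $1$;
- copies of the index of the extra $0$, up to length $k=q(1+\nu\lceil\log_2q\rceil)$.

Then $p\equiv\beta-\langle a,s\rangle\pmod q$, so decryption is a function $P$ of $p$. Since $k=\mathrm{poly}(\nu)$, Lemma 4.2 converts ciphertexts into strings in polynomial time.

An adversary with the public key encrypts uniform bits and labels the resulting strings $(1\pm\mu)/2$ according to the plaintext. Except with negligible probability, all of these labels are exact acceptance probabilities. The adversary runs the learner $\nu$ times and selects a hypothesis by testing on fresh encryptions. With probability $1-o(1)$, this hypothesis decrypts a fresh ciphertext with error below $1/3$. This contradicts security. ∎

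## D Proof of Lemmas in Appendix B

### D.1 Proof of Lemma B.1

(i) For $\Lambda\in\mathcal S$ we have $|\Lambda|\le2\,\mathrm{Re}\,\Lambda$, so

$$|1-e^{-\Lambda}|\le|\Lambda|\int_0^1e^{-\tau\mathrm{Re}\,\Lambda}\,d\tau\le2\big(1-|e^{-\Lambda}|\big).$$

With $r_t=|e^{-\Lambda_t}|$, the resulting sum telescopes:

$$|H|\le2\sum_s(1-r_s)\prod_{t>s}r_t=2\Big(1-\prod_tr_t\Big)\le2.$$

(ii) Let the changes be $\xi_t\in[-\delta,\delta]$. By (i), the entire function $\zeta\mapsto H\big((\Lambda_te^{\zeta\xi_t})_t\big)$ is bounded by $2$ on $|\mathrm{Im}\,\zeta|\le\pi/(3\delta)$. Cauchy's estimate bounds its derivative on $[0,1]$ by $6\delta/\pi\le2\delta$.

(iii) On the strip, $o=e^{b+u}$ lies in $\mathcal S$, and $\log(1+o)=\int_0^1(\tau+1/o)^{-1}d\tau$. The set $\mathcal S$ is a convex cone that contains the positive reals and is closed under inversion. So the integral is holomorphic in $u$ and lies in $\mathcal S$, and the same holds for $\eta+A\log(1+o)$. ∎

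### D.2 Proof of Lemma B.2

The derivative of $\log\Delta$ is $\sigma/\Delta\in(0,1]$. It is at most $\delta$ for $u\ge1/\delta$, because $\Delta(u)\ge u$. It is at least $1-\delta$ for $u\le\log\delta$, because $\Delta(u)\le e^u$. Let $\tau=A\Delta(b)$. We modify the profile in four steps.

**(S1) Clip the bias.** Clip $b$ to $[\log\delta-B,\ 1/\delta+B]$, adjusting $A$ to preserve $\tau$. By the derivative bounds, $\log\Lambda(u)$ changes by at most $B\delta$ for $|u|\le B$. By Lemma B.1(ii), the output changes by at most $2B\delta$.

**(S2) Clip the timescale.** All rates lie in $[\tau e^{-B},\tau e^B]$. If $\tau\le\delta e^{-B}/L$, every gate is at most $\delta/L$, so the output is within $\delta$ of zero. If $\tau\ge e^B\log(1/\delta)$, the last retention is at most $\delta$, so the output is within $2\delta$ of $V_L$. Rescaling $A$ to clip $\tau$ between these thresholds therefore changes the output by at most $4\delta$.

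**(S3) Round.** Now $b$ lies in a fixed interval of length $O(B+1/\delta)$. Likewise, $\log A=\log\tau-\log\Delta(b)$ lies in a fixed interval of length $O(B+\log(L/\delta))$. Round both to grids of mesh at most $\delta$ on which $e^b$ and $A$ are rational. Each log-rate changes by at most $2\delta$, so the output changes by at most $4\delta$. The number of grid points is as claimed.

**(S4) Make the coefficients rational.** For each grid point, choose $\eta\in[0,\delta/L]$ so that $e^{-\Lambda(0)}$ is rational. This changes each gate by at most $\delta/L$. Since $|\partial h_L/\partial g_t|\le2$ for gates in $[0,1]$, the output changes by at most $2\delta$. The function

$$e^{-\Lambda(u)}=e^{-\Lambda(0)}\big(1+\sigma(b)(e^u-1)\big)^{-A}$$

now has rational Taylor coefficients. The four errors sum to $(10+2B)\delta$. ∎

## E Proof of the Lemma in Appendix C

**(S1) Distances between nodes.** We have $1/\theta=(1+\gamma\lambda)/(1+\gamma/\lambda)$, with $B\le\lambda-1/\lambda\le3/2$ and $\gamma\le1/8$. Hence

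$$0.8\,\gamma B\le\frac{\gamma(\lambda-1/\lambda)}{1+\gamma\lambda}\le\log\frac1\theta\le1.5\,\gamma.$$

Every $m\in\mathcal C$ is at most $8^\ell/7=1/(7\gamma)$, so $\theta^m\ge e^{-3/14}\ge0.8$. The mean value theorem gives

$$|\theta^m-\theta^j|\ge\frac B2\cdot\frac{|m-j|}{8^\ell}\qquad\text{for }m,j\in\mathcal C.$$

**(S2) The product of distances.** Fix $m\in\mathcal C$. For each $0\le i<\ell$, exactly $2^i$ elements $j\in\mathcal C$ have $i$ as the highest base-eight position at which they differ from $m$. Each of them satisfies $|m-j|\ge8^i-(8^i-1)/7\ge\frac67\,8^i$. Since $\sum_{i<\ell}(\ell-i)2^i\le2K$,

$$\prod_{j\ne m}\frac{|m-j|}{8^\ell}\ge\prod_{i<\ell}\Big(\frac67\,8^{i-\ell}\Big)^{2^i}\ge\Big(\frac67\Big)^K8^{-2K}\ge75^{-K}.$$

The denominator of $Q_m$ therefore has absolute value at least $(B/150)^K$. The absolute values of the coefficients of its numerator sum to at most $\prod_{j\ne m}(1+\theta^j)\le2^K$. Dividing gives $\sum_i|Q_{m,i}|\le(300/B)^K$, which proves Lemma C.1. ∎
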